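# Network reconstruction beyond polytrees: log-coherence distances and the four-collider threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—The log-coherence distance was introduced to reconstruct polytrees of linear dynamical systems with hidden nodes. We determine which undirected cycles it tolerates, for networks with no directed cycles and with uncorrelated noises of positive spectrum. The distance is additive for all choices of the dynamics exactly when every cycle has at least three colliders. If every cycle has at least four, the exact distances between observed nodes determine the network in polynomial time, up to removable hidden nodes and shifts of the roots. With three colliders, uniqueness fails and recognizing the distances of minimal networks is NP-hard, but phases restore reconstruction under an explicit condition. Up to scale, the distance matrices of the four-collider class are characterized by a five-point condition. The largest number of hidden nodes of a minimal network in this class with $n$ observed nodes is within a factor three of the Ruzsa–Szemerédi function, and hence is $n^{2-o(1)}$.

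## I. INTRODUCTION

When only some processes of a network can be measured, guarantees for recovering its structure often assume a tree. Latent trees of random variables can be recovered from an additive distance [2], [3]. Materassi and Salapaka [1] carried this method over to polytrees of dynamical systems. Their log-coherence distance is additive among the descendants of each root, and infinite between nodes with no common ancestor. Their algorithm reconstructs the rooted subtrees side by side.

This suggests a question. The method needs the descendants of each root to form a tree. Does it also need these trees to be joined without cycles?

It does not. What matters about a cycle is its number of *colliders*, the nodes at which both of its edges point inward. Let $\gamma$ be the least number of colliders on an undirected cycle. For networks without directed cycles, and with exact second-order data, we prove the following.

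- Additivity holds for all choices of the dynamics if and only if $\gamma\ge3$ (Proposition 6).
- If $\gamma\ge4$, the observed distances determine the network, up to two ambiguities that already occur for polytrees. No genericity is needed. If $\gamma=3$, the same holds when phases are available and no three-collider cycle has balanced phase (Theorem 12).
- If $\gamma=3$, distances alone do not suffice, and recognizing the distances of minimal networks is NP-hard (Theorem 13).
- Up to scale, a matrix comes from a network with $\gamma\ge4$ exactly when it looks like a polytree on certain sets of at most five nodes. Polyforests are singled out by one further condition, chordality (Theorem 14).
- A minimal polytree with $n\ge2$ observed nodes has at most $n-2$ hidden nodes. For $\gamma\ge4$ the maximum is $n^{2-o(1)}$ but $o(n^2)$. For $\gamma\ge3$ it is $n(n-1)/6$ when $n\equiv1,3\pmod 6$ (Theorem 15).

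The closest reconstruction result is that of Sepehr and Materassi [4], who recover latent polyforests under optimal degree conditions. Polytrees have also been recovered from independence tests [5] and directed information [6], and trees with two-way links from spectra [7]. All of these exclude cycles in the underlying graph. Anandkumar and Valluvan [8] allow cycles in latent Markov fields, assuming correlation decay and a girth that is large compared with the depth of the hidden nodes. The rank-based method of Dong et al. [9] covers many graphs that ours does not, but it needs faithfulness and enough pure children. None of these assumptions is made here. Restrictions on the colliders of cycles appear, for fully observed networks, in [10].

On the combinatorial side, Huber, Moulton and Scholz [11] show that the shared-ancestry graphs of polytrees are the Ptolemaic graphs, and they characterize symbolic maps on polytrees. Their Lemma 4.2 contains the part of our Lemma 9 that does not involve phases. The use of laminar families of cliques in the proof of Theorem 14 follows [11], [12].

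Sections II and III give definitions and state the problem, and Section IV collects the tools. Section V presents the algorithm and its limits. Section VI characterizes the distances, and Section VII counts hidden nodes. Examples are in Section VIII.

## NOTATION

- $\Phi_{uv}$: cross spectral density of $x_u$ and $x_v$, with $\Phi_u:=\Phi_{uu}$
- $O$: the set of observed nodes, with $n:=|O|\geq 1$
- $T_v$: the subgraph induced by the descendants of $v$
- $O_v$: the set of observed nodes of $T_v$

Each node counts as its own ancestor and descendant. A root is a node of indegree zero. A *merge node* is a node of indegree at least two.

## II. PRELIMINARY DEFINITIONS AND NOTIONS

We use the topologically identifiable Linear Dynamic Graphs of [1], without feedback.

**Definition 1 (Network):** A network on a finite directed acyclic graph $G$ is a family of scalar, zero-mean, jointly wide-sense stationary processes satisfying
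$$x_v=e_v+\sum_{p\to v}H_{vp}(z)\,x_p .$$
Each $H_{vp}$ is a nonzero real-rational function with no poles on the unit circle. The noises $e_v$ are mutually uncorrelated, with rational spectra that are finite and positive on the circle. Nodes outside $O$ are hidden.

As in [1], the links need not be causal. A network is *static* if its links are constants and its noises are white.

*The generative class of models*

**Definition 2 (Treks and collider girth):** Paths and cycles ignore orientation and do not repeat nodes. A *collider* of a path or cycle is a node into which two of its edges point. A *trek* is a path without colliders, possibly a single node. It consists of two directed paths leaving one node, its *top*. The *collider girth* $\gamma$ is the least number of colliders on a cycle, with $\gamma=\infty$ for a polyforest.

Two nodes are joined by a trek if and only if they have a common ancestor.

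**Definition 3 (Minimal and reduced graphs):** A graph is *minimal* if every hidden node has outdegree at least two and degree at least three. It is *reduced* if every hidden node either meets these two conditions or is a root with exactly two children, both merge nodes.

Minimality is the condition of [1]. The exception for roots with two children follows [4], [5].

**Definition 4 (Equivalence):** A *root shift* reverses an edge $r\to c$, where $r$ is a root and $c$ has indegree one. Two graphs are *equivalent* if they differ by root shifts and a renaming of hidden nodes.

## III. PROBLEM FORMULATION

The log-coherence distances between the observed nodes of a network are known exactly. The number and position of the hidden nodes are unknown. Find the weakest lower bound on $\gamma$ under which these distances determine a reduced graph up to equivalence, and describe the distance matrices that then occur.

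## IV. PRELIMINARY RESULTS

**Definition 5 (Log-coherence distance [1]):** Let $C_{uv}=\Phi_{uv}/\sqrt{\Phi_u\Phi_v}$, and set
$$I(u,v)=-\frac1{2\pi}\int_{-\pi}^{\pi}\log|C_{uv}(e^{i\omega})|^2\,d\omega .$$
The *length* of an edge $p\to v$ is $I(p,v)$.

The first result gives the exact range of additivity. Formula (1) is a case of Wright's path rule [15].

**Proposition 6:** For a directed acyclic graph, the following are equivalent:

1. $\gamma\ge3$.
2. Any two nodes are joined by at most one trek.
3. In every network on the graph, the distance between the ends of any trek is the sum of the lengths of its edges.

In this case $I(u,v)=\infty$ if no trek joins $u$ and $v$, and along a trek $u_0,\dots,u_k$ we have
$$C_{u_0u_k}=C_{u_0u_1}\cdots C_{u_{k-1}u_k}.\tag{1}$$
Moreover, numbers $\ell_{pv}$ are the edge lengths of some network on the graph if and only if they are finite and
$$\sum_{p\to v}e^{-\ell_{pv}}<1\quad\text{for every }v.\tag{2}$$

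*Proof:* See the Appendix. ■

When $\gamma\ge3$, we write $t(u,v)$ for the top of the trek between $u$ and $v$. The next lemma describes how subtrees overlap.

**Lemma 7 (Subtrees):** Let $\gamma\ge3$.

1. Each $T_v$ is a rooted tree and contains the trek between any two of its nodes. The common ancestors of $u$ and $w$ are the ancestors of $t(u,w)$.
2. If $r\ne s$ are roots and $T_r$ meets $T_s$, then $T_r\cap T_s=T_v$ for some $v\ne r,s$.
3. For every edge $p\to v$ into a merge node, there are roots $r\ne s$ with $p\in T_r$ and $T_r\cap T_s=T_v$.

*Proof:* Directed paths from $v$ are unique, so $T_v$ is a rooted tree. Every path in a rooted tree is a trek. This proves 1).

By 1), $T_r\cap T_s$ is connected. It is also closed under descendants and contains neither root. This proves 2).

For 3), let $q\neq p$ be another parent of $v$, and take roots $r$ above $p$ and $s$ above $q$. As $T_s$ is a rooted tree, $p\notin T_s$. So the intersection contains $v$ but not $p$, and it equals $T_v$. ■

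**Definition 8 (Phase regularity):** A cycle $u_1,\dots,u_k$ is *balanced* if $C_{u_1u_2}\cdots C_{u_ku_1}$ is real and nonnegative at every frequency. A network is *phase-regular* if $\gamma\ge3$ and no cycle with exactly three colliders is balanced.

When $\gamma\ge3$, the proof of Proposition 6 shows that $C_{vp}$ is a positive multiple of $H_{vp}$. Balance therefore means that the links traversed forward and those traversed backward have the same total phase. Any static network with $\gamma\ge3$ becomes phase-regular, with unchanged distances, if its $j$-th link is delayed by $2^j$ steps.

**Lemma 9 (Common ancestor test):** Let $a,b,c$ be pairwise at finite distance.

1. If $\gamma\ge4$, they have a common ancestor.
2. In a phase-regular network, they have a common ancestor if and only if
$$\Phi_{ab}\Phi_{bc}\Phi_{ca}\ \text{ is real and nonnegative at every frequency.}\tag{3}$$

*Proof:* See the Appendix. ■

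The following lemma shows that no method can avoid the two ambiguities in the problem formulation.

**Lemma 10 (Reduction):** Let a network have $\gamma\ge3$.

1. Any root shift can be realized without changing any node process.
2. If the graph is not reduced, there is a reduced network with fewer hidden nodes and the same observed processes.

Neither operation decreases $\gamma$ or destroys phase regularity.

*Proof:* See the Appendix. ■

Finally, we recall the classical theorem on tree metrics.

**Proposition 11 ([13], [14, Ch. 7]):** A metric on a finite set $K$ is induced by a positively weighted tree if and only if this is true of its restriction to every set of at most four points. The tree is unique if its nodes outside $K$ are required to have degree at least three, and it can be computed in polynomial time.

We denote this tree by $\tau_K$. The *span* of $S\subseteq K$ is the union of the paths between elements of $S$. A point of the span is determined by its distances to $S$. Thus two spans of the same metric set $S$ are related by a unique isometry fixing $S$.

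## V. A GLUING ALGORITHM FOR NETWORKS WITH CYCLES

The algorithm finds the observed descendants of each root, builds a tree on each such set, and glues the trees together. In its *distance version*, three observed nodes are called *linked* if their pairwise distances are finite. In its *phase version*, they must also satisfy (3). Repeated nodes are allowed.

### Algorithm

1. For all $a,b\in O$ with $I(a,b)<\infty$, form
$$K(a,b)=\{c\in O: a,b,c\text{ are linked}\}.$$
Let $\mathcal K$ be the family of inclusion-minimal sets among these.
2. Compute $\tau_K$ for each $K\in\mathcal K$.
3. For each ordered pair $K\ne L$ in $\mathcal K$ with $K\cap L\neq\emptyset$:
   - identify the spans of $K\cap L$ in $\tau_K$ and $\tau_L$;
   - find the edge of $\tau_K$ with exactly one end $v$ in the span, and direct it toward $v$;
   - direct the edges of the span away from $v$.
4. Replace each edge that has received both directions by a hidden root whose children are the two ends.
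5. In each tree formed by the undirected edges, choose any root and direct the edges away from it.

**Theorem 12:** Consider a reduced network.

1. If $\gamma\ge4$, the distance version returns its graph up to equivalence.
2. If the network is phase-regular, the phase version does so.

All edge lengths are recovered, except that at a hidden root of degree two only the sum of the two lengths is. The algorithm uses polynomially many arithmetic operations in $n$, and in the phase version $O(n^3)$ tests of (3).

*Proof:* By Lemma 9, in both cases a triple is linked exactly when it has a common ancestor. In a reduced graph every sink is observed, so every $O_v$ is nonempty. Also, every node $v$ equals $t(a,b)$ for some observed $a,b$. Indeed, take $a=b=v$ if $v$ is observed, and otherwise take descendants of two different children.

*Step 1.* By Lemma 7, $K(a,b)$ is the union of the sets $O_r$ over the roots $r$ above $t(a,b)$. Given a root $r$, choose $a,b$ with $t(a,b)=r$. Then $K(a,b)=O_r$, and no other root is above both $a$ and $b$. The sets $O_r$ are therefore pairwise incomparable, and they are exactly the members of $\mathcal K$.

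*Step 2.* By Proposition 6, $T_r$ induces the distances on $O_r$. Each hidden node of $T_r$ other than $r$ has a parent and at least two children in $T_r$. By Proposition 11, $\tau_{O_r}$ is $T_r$ without its orientation, except that a hidden root of degree two is suppressed and its two edges are joined.

*Step 3.* Suppose $T_r$ meets $T_s$, with $r\ne s$. By Lemma 7 the intersection is some $T_v$, so $O_r\cap O_s=O_v\ne\emptyset$. Every node of $T_v$ lies on a trek between elements of $O_v$. Hence the span of $O_v$ is exactly $T_v$, in both trees. Step 3 thus identifies all copies of each node and edge of $G$, and nothing else. The only edge of $T_r$ with exactly one end in $T_v$ is the edge entering $v$. Every direction assigned to an edge of $G$ is therefore correct.

*Step 4.* By the last remark, only an edge replacing a suppressed root can receive both directions. The two children of such a root are merge nodes, so by Lemma 7(3) the edge does receive both.

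*Step 5.* An edge $u\to w$ has now been directed exactly when $w$ lies below at least two roots. Let $P_r$ be the set of nodes whose only root ancestor is $r$. The sets $P_r$ are disjoint. Each is a subtree containing $r$ and, by Lemma 7(3), no merge node. The undirected edges are the edges of these subtrees, and successive root shifts move $r$ to any node of $P_r$.

There are at most $n(n+1)/2$ sets in Step 1, and each tree has fewer than $2n$ nodes. The bound on the running time follows. ■

If the network is not reduced, the algorithm returns the reduced graph of Lemma 10. Under either hypothesis, that graph is therefore unique up to equivalence.

The number four cannot be lowered.

**Theorem 13:**

1. Two inequivalent minimal graphs with $\gamma=3$ and six observed nodes carry static networks with the same observed spectral density, for an open set of values of the twelve nonzero correlations. They also carry phase-regular networks with the same observed distances.
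2. It is NP-hard to decide whether a matrix with integer or infinite entries is the observed distance matrix of a minimal network with $\gamma\ge3$.

*Proof:* Suppose the edges of a graph $\Gamma$ on $O$ are partitioned into triangles. Create one hidden root for each triangle, with its three vertices as children. We call the result the *incidence graph* of the partition. It is minimal. It has $\gamma\ge3$, since two triangles share at most one vertex.

For 1), let $\Gamma$ be the octahedron, and color its faces alternately black and white. Each color gives a partition into four triangles, whose incidence graph has $\gamma=3$. The two incidence graphs are different and admit no root shifts.

Choose any $\rho_{ab}\in(0.1,0.2)$ on the twelve edges. Give the root of a triangle $abc$ unit variance, and give its link to $a$ the gain $(\rho_{ab}\rho_{ac}/\rho_{bc})^{1/2}$. Each squared gain is below $0.4$, and each observed node has two parents. So the noises can be chosen to give unit variances. Both networks then have correlation $\rho_{ab}$ on the edges of $\Gamma$ and zero on the other pairs. Inserting delays, as described after Definition 8, gives the second assertion.

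For 2), we use the fact that deciding whether the edges of a tripartite graph $\Gamma$ can be partitioned into triangles is NP-complete [17]. We may assume minimum degree at least three. Indeed, an isolated vertex can be deleted, and a vertex of degree one or two either rules out a partition or forces a triangle that can be removed.

Set $d(a,b)=2n$ on the edges of $\Gamma$, and $d(a,b)=\infty$ on the other pairs of distinct vertices. If a partition exists, its incidence graph with all lengths equal to $n$ satisfies (2) and realizes $d$.

Conversely, let a minimal network with $\gamma\ge3$ realize $d$. For each root $r$, the set $O_r$ is a clique of $\Gamma$, so $|O_r|\le3$. An observed root would have degree at most two in $\Gamma$. Hence every root $r$ is hidden and has at least three children. It follows that $O_r$ is a triangle and that $r$ is the top of each of its three pairs. By Lemma 7(1), no pair lies in two such triangles. Every edge of $\Gamma$ lies in one, so they form a partition. ■

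## VI. A FIVE-POINT CONDITION

Theorem 12 assumes $\gamma\ge4$. We now show that compatibility with this assumption is a local property of the data.

Let $d$ be a symmetric matrix on $O$ with zero diagonal and other entries in $(0,\infty]$. Let $\Gamma_d$ be the graph joining distinct nodes at finite distance. A positively weighted directed acyclic graph with $\gamma\ge3$, containing $O$ among its nodes, *represents* $d$ if $d(a,b)$ is the weight of the trek between $a$ and $b$, and is infinite when there is no trek.

**Theorem 14:** The following are equivalent:

1. For all sufficiently large $\lambda$, the matrix $\lambda d$ is the observed distance matrix of a network with $\gamma\ge4$.
2. A weighted graph with $\gamma\ge4$ represents $d$.
3. Whenever $S\subseteq O$ has at most five elements, one of them at finite distance from all the others, a weighted polytree represents the restriction of $d$ to $S$.

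Moreover, a weighted polyforest represents $d$ if and only if 3) holds and $\Gamma_d$ is chordal.

*Proof:* Statements 1) and 2) are equivalent by Proposition 6, since any positive weights satisfy (2) after multiplication by a large constant. The construction proving 3) ⇒ 2) is in the Appendix.

To prove 2) ⇒ 3), fix $a\in O$ and let $U$ be the set of nodes joined to $a$ by a trek. By uniqueness of treks, the union of the treks from $a$ is a polytree on $U$.

This polytree contains every edge $p\to w$ with both ends in $U$. If $w$ is an ancestor of $a$, the edge lies on a directed path to $a$. Otherwise the trek from $a$ to $p$ avoids $w$ and extends through the edge.

If $b,c\in U$ are joined by a trek, then $a,b,c$ have a common ancestor $m$ by Lemma 9, and that trek lies in $T_m\subseteq U$. So the polytree represents $d$ on $U\cap O$.

We turn to the last assertion. In a polyforest, $\Gamma_d$ is the intersection graph of the ancestor sets of the observed nodes. These sets are subtrees, and an intersection graph of subtrees of a forest is chordal [16].

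Conversely, suppose $\Gamma_d$ is chordal and $G$ represents $d$ with $\gamma\ge4$. Delete hidden sinks until none remain. Let $\psi$ be the linear map over $\mathbb F_2$ sending each edge of $\Gamma_d$ to the edge set of its trek. By Lemma 9, the three treks of a triangle lie in one tree, so their sum is zero. Triangles span the cycle space of a chordal graph. Hence $\psi$ vanishes on all closed walks.

Suppose $G$ has a cycle $Z$, with colliders $v_1,\dots,v_k$ in cyclic order. Let $A_i$ be its arc from $v_i$ to $v_{i+1}$, and let $Q_i$ be a directed path from $v_i$ to an observed node $a_i$. The paths $Q_i,A_i,Q_{i+1}$ lie in the tree below the top of $A_i$. Their sum is therefore the trek from $a_i$ to $a_{i+1}$, which has no edges if $a_i=a_{i+1}$. Summing over $i$ shows that $Z$ is the image under $\psi$ of a closed walk. Thus $Z=0$, a contradiction. ■

Five cannot be replaced by four. Take a four-cycle with a hub joined to all its vertices, and let all finite distances equal one. Every set of at most four nodes tested in 3) is represented within the polytree
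$$x\to h\leftarrow y,\qquad h\to a,\qquad h\to b,$$
with weights $1/2$. The whole five-point set is not represented by a polytree, since its graph is not chordal.

## VII. THE NUMBER OF HIDDEN NODES

Let $h_k(n)$ be the largest number of hidden nodes of a minimal graph with $n$ observed nodes and $\gamma\ge k$. Let $R(n)$ be the largest number of triangles in an $n$-vertex graph in which each edge lies in exactly one triangle. Ruzsa and Szemerédi [18] proved
$$n^2e^{-O(\sqrt{\log n})}\le R(n)=o(n^2).$$

**Theorem 15:** For all $n$,
$$R(n)\le h_4(n)\le3R(n),\qquad h_3(n)\le \frac{n(n-1)}6 .$$
The last bound is attained when $n\equiv1,3\pmod6$.

*Proof:* *Lower bounds.* Take the incidence graph of the triangles of a graph attaining $R(n)$. A cycle with three colliders would give a triangle whose edges belong to three different triangles, which is impossible. Hence $h_4(n)\ge R(n)$. For $n\equiv1,3\pmod6$, the edges of the complete graph can be partitioned into triangles [19]. This gives $h_3(n)\ge n(n-1)/6$.

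For the upper bounds, define the *branches* of a node $v$ to be the sets $O_c$ for its children $c$, together with $\{v\}$ if $v$ is observed. They are nonempty and disjoint. Two distinct observed nodes have top $v$ exactly when they lie in different branches of $v$. By minimality, a node with a child has at least two branches, and a hidden root has at least three.

*Upper bound on $h_4$.* Choose one parent for each hidden node that is not a root. This defines a rooted forest. Repeatedly take a deepest remaining non-root node of the forest, and remove its parent together with all that parent's remaining children, as one *group*. Any hidden nodes left at the end are roots of $G$. Make each of them a group by itself.

We assign pairwise disjoint triples of observed nodes to each group. A lone hidden root gets one triple, taken from three of its branches. For a group with parent $p$ and hidden children $u_1,\dots,u_k$, choose $a_i,b_i$ in different branches of $u_i$.

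- If $k=1$, take $\{a_1,b_1,c\}$, with $c$ in another branch of $p$.
- If $k\ge2$, take $\{a_{2j-1},b_{2j-1},a_{2j}\}$ for $1\le j\le k/2$. If $k$ is odd, also take $\{a_k,b_k,b_2\}$.

This gives $\lceil k/2\rceil\ge(k+1)/3$ triples. In total there is at least one triple for every three hidden nodes. The top of any pair within a triple belongs to the group of that triple. So no two triples share a pair.

Consider the graph on $O$ formed by all these pairs, and any triangle in it. By Lemma 9 its vertices lie in a rooted tree, so two of its edges have the same top. These two edges come from the same group and share a vertex. They therefore come from the same triple, which must be the triangle itself. Each edge thus lies in exactly one triangle, and there are at most $R(n)$ triples.

*Upper bound on $h_3$.* Give each node one token for each pair of distinct observed nodes of which it is the top. There are at most $\binom n2$ tokens. Let every node pass $|O_c|\ge2$ tokens to each hidden child $c$. A node with branch sizes $s_1,\dots,s_m$ keeps at least
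$$f=\sum_{i<j}s_is_j-\sum_{i:\,s_i\ge2}s_i$$
of its own tokens.

If $m=1$, the node is an observed sink and $f=0$. If $m=2$, then $f\ge0$, with $f=1$ for sizes $(1,1)$. If $m\ge3$, then $f\ge3$. Indeed, this holds when all sizes are one, and increasing one size by one adds at least two to the first sum and at most two to the second.

A hidden root thus keeps at least three tokens. Any other hidden node $u$ receives at least $|O_u|\ge2$ tokens, and keeps one of its own if $|O_u|=2$. Every hidden node ends with at least three tokens, and no node ends with a negative number. ■

By Theorem 12, distances alone can therefore locate $n^{2-o(1)}$ hidden nodes from $n$ observed processes. With phases, suitable minimal networks with $n(n-1)/6$ hidden nodes are recovered.

## VIII. EXAMPLES

### A. Execution of the algorithm on a network with a cycle

Let $1,\dots,8$ be observed and $f,g,h$ hidden. Take the cycle
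$$h\leftarrow6\to3\leftarrow g\to4\leftarrow7\to5\leftarrow f\to h,$$
together with the edges $h\to1$, $h\to2$ and $f\to8$. The graph is reduced and has $\gamma=4$. Unit lengths satisfy (2).

Step 1 returns $\{1,2,3,6\}$, $\{3,4\}$, $\{4,5,7\}$ and $\{1,2,5,8\}$. The set $K(1,2)$ is the union of the first and the last, and is discarded. Step 2 finds one hidden node in the first tree and two in the last.

Step 3 identifies the two copies of the path from $1$ to $2$. This merges the two copies of $h$. The edge between $3$ and $4$ receives both directions, so Step 4 inserts $g$. Only the edge between $f$ and $8$ stays undirected, and its two orientations differ by a root shift.

### B. A network in which every observed node has several parents

Let $O=\{1,2,3\}^k$ with $k\ge2$, and attach a hidden root to each axis-parallel line. Three points that pairwise differ in one coordinate lie on one line, so $\gamma\ge4$. Every observed node has $k$ parents, and there are $k3^{k-1}$ hidden nodes. For $k=4$, Theorem 12 recovers 108 hidden nodes and 324 links from 81 observed processes, whatever the nonzero transfer functions are.

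## IX. CONCLUSIONS

The log-coherence distance reconstructs reduced networks, up to root shifts, whenever every cycle has at least four colliders. This bound is optimal, and the resulting distances are described, up to scale, by a five-point condition. All results assume exact data. We have not studied the record length needed to tell a large distance from an infinite one.

## REFERENCES

[1] D. Materassi and M. V. Salapaka, "Network reconstruction of dynamical polytrees with unobserved nodes," *IEEE Conf. Decision and Control*, 2012.

[2] J. Pearl, *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[3] M. Choi, V. Tan, A. Anandkumar, and A. Willsky, "Learning latent tree graphical models," *J. Mach. Learn. Res.*, vol. 12, 2011.

[4] F. Sepehr and D. Materassi, "Blind learning of tree network topologies in the presence of hidden nodes," *IEEE Trans. Automat. Control*, vol. 65, 2020.

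[5] F. Sepehr and D. Materassi, "An algorithm to learn polytree networks with hidden nodes," *NeurIPS*, 2019.

[6] J. Etesami, N. Kiyavash, and T. Coleman, "Learning minimal latent directed information polytrees," *Neural Computation*, vol. 28, 2016.

[7] S. Talukdar, D. Deka, M. Chertkov, and M. Salapaka, "Topology learning of radial dynamical systems with latent nodes," arXiv:1803.02793, 2018.

[8] A. Anandkumar and R. Valluvan, "Learning loopy graphical models with latent variables: Efficient methods and guarantees," *Ann. Statist.*, vol. 41, 2013.

[9] X. Dong et al., "A versatile causal discovery framework to allow causally-related hidden variables," *ICLR*, 2024.

[10] D. Geiger, A. Paz, and J. Pearl, "Learning simple causal structures," *Int. J. Intelligent Systems*, vol. 8, 1993.

[11] K. T. Huber, V. Moulton, and G. E. Scholz, "Shared ancestry graphs and symbolic arboreal maps," *SIAM J. Discrete Math.*, vol. 38, 2024.

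[12] R. Uehara and Y. Uno, "Laminar structure of Ptolemaic graphs with applications," *Discrete Appl. Math.*, vol. 157, 2009.

[13] P. Buneman, "A note on the metric properties of trees," *J. Combin. Theory Ser. B*, vol. 17, 1974.

[14] C. Semple and M. Steel, *Phylogenetics*. Oxford University Press, 2003.

[15] S. Wright, "The method of path coefficients," *Ann. Math. Statist.*, vol. 5, 1934.

[16] F. Gavril, "The intersection graphs of subtrees in trees are exactly the chordal graphs," *J. Combin. Theory Ser. B*, vol. 16, 1974.

[17] C. J. Colbourn, "The complexity of completing partial Latin squares," *Discrete Appl. Math.*, vol. 8, 1984.

[18] I. Z. Ruzsa and E. Szemerédi, "Triple systems with no six points carrying three triangles," *Colloq. Math. Soc. János Bolyai*, vol. 18, 1978.

[19] T. P. Kirkman, "On a problem in combinations," *Cambridge and Dublin Math. J.*, vol. 2, 1847.

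## APPENDIX

*Proof of Proposition 6:* Every cycle has a collider, since there are no directed cycles. A cycle with one collider consists of two directed paths with the same ends. A cycle with two colliders consists of two treks between them. Conversely, two different treks with the same ends contain two internally disjoint subpaths forming a cycle. Only the two common ends of these subpaths can be colliders of that cycle. So 1) and 2) are equivalent.

Assume 2). Order the nodes topologically, and use induction on the later of two nodes. If $u$ precedes $v$, then $e_v$ is uncorrelated with $x_u$, so
$$\Phi_{vu}=\sum_{p\to v}H_{vp}\Phi_{pu}.$$
The treks from $u$ to $v$ are exactly the treks from $u$ to a parent $p$, extended by $p\to v$. By induction, all terms vanish if there is no trek. Otherwise exactly one term survives. In particular, $\Phi_{vp}=H_{vp}\Phi_p$. This gives $C_{vu}=C_{vp}C_{pu}$, and hence (1) and 3).

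Distinct parents of $v$ are not joined by a trek, since it would extend to a second trek from one of them to $v$. They are therefore uncorrelated, and
$$\sum_{p\to v}|C_{vp}|^2=1-\Phi_{e_v}/\Phi_v<1 .$$
Each $|C_{vp}|^2$ is a nonzero rational function, so its logarithm is integrable on the circle. Jensen's inequality now gives (2). Conversely, given (2), take the constant gains $e^{-\ell_{pv}/2}$ and white noises of variance $1-\sum_pe^{-\ell_{pv}}$. Every node then has unit variance, and the lengths are the $\ell_{pv}$.

Finally, suppose $P\ne Q$ are treks with the same ends. Choose edge weights $w\in(1,2)$ whose sums along $P$ and $Q$ differ. Use unit white noises and gains $\varepsilon^{w}$. As $\varepsilon\to0$, all variances tend to one, and the covariance across an edge is $\varepsilon^w+O(\varepsilon^2)$. That edge has length $2w\log(1/\varepsilon)+o(1)$. For small $\varepsilon$ the lengths of $P$ and $Q$ differ, so 3) fails. ■

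*Proof of Lemma 9:* The claims are immediate if two of the nodes coincide, so assume they are distinct. Let $P_{ab},P_{bc},P_{ca}$ be the three treks. If $a,b,c$ have a common ancestor, these are paths in one tree and share a node.

Conversely, suppose they share a node $m$. They are then the pairwise unions of three legs from $m$ to $a,b,c$. Since $m$ is not a collider, at least two legs are directed paths leaving $m$, possibly trivial. The top of the remaining leg is a common ancestor. Also, by (1),
$$C_{ab}C_{bc}C_{ca}=|C_{am}C_{bm}C_{cm}|^2,$$
so (3) holds.

Now suppose they share no node. By uniqueness of treks, $P_{ab}\cap P_{ca}$ is a path from $a$ to some node $a'$. Define $b'$ and $c'$ in the same way. These three intersections are disjoint. Hence the middle portions of the treks form a cycle through $a',b',c'$. No other node can be a collider of this cycle, so it has exactly three colliders. This proves 1).

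In this last case, (1) gives
$$C_{ab}C_{bc}C_{ca}=|C_{aa'}C_{bb'}C_{cc'}|^2\;C_{a'b'}C_{b'c'}C_{c'a'} .$$
The first factor has finitely many zeros, and the rest is the product around the cycle. By continuity, (3) would force the cycle to be balanced. This proves 2). ■

*Proof of Lemma 10:* To shift $r\to c$, set $W=\Phi_{rc}/\Phi_c$, $e'_c=x_c$ and $e'_r=x_r-Wx_c$. The new noises are uncorrelated with each other and with all other noises. Their spectra are $\Phi_c$ and $\Phi_r\Phi_{e_c}/\Phi_c$, both positive. This gives a network with the link $W$ from $c$ to $r$. The processes and the colliders of every cycle are unchanged.

For 2), repeat the following operations while possible.

- Delete a hidden sink.
- If a hidden node $h$ has a single child $c$, eliminate it. Each parent $p$ of $h$ gets the link $H_{ch}H_{hp}$ to $c$, and the noise of $c$ becomes $e_c+H_{ch}e_h$. Since $\gamma\ge3$, the node $p$ was not already a parent of $c$.
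- If a hidden root has exactly two children, one of indegree one, shift the root to that child and apply the previous operation.

Each operation removes a hidden node, and the process ends at a reduced graph.

It remains to check the cycles after an elimination. A cycle using one new edge comes from an old cycle, obtained by inserting $h$. A cycle using two new edges comes from an old cycle, obtained by replacing $c$ with $h$. The number of colliders is the same in both cases. By (1), the product around the cycle changes by the factor $1$ or $|C_{ch}|^2$, so balance is unaffected. ■

*Proof of Theorem 14, 3) ⇒ 2):* We extract three consequences of 3), and then glue trees built on the maximal cliques of $\Gamma_d$.

*Consequences of the five-point condition.* In a polytree, ancestor sets are subtrees. By the Helly property of subtrees, nodes that are pairwise at finite distance lie below a common root.

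**(A)** On each clique of $\Gamma_d$, the matrix $d$ is a tree metric.

This follows from the preceding remark, applied to sets of at most four points, and Proposition 11.

**(B)** Let $N(a,b)$ be the set of elements of $O$ at finite distance from both $a$ and $b$. If $a,b,c$ are pairwise at finite distance, then $N(a,b)$ and $N(a,c)$ are nested.

Otherwise, take $x\in N(a,b)\setminus N(a,c)$ and $y\in N(a,c)\setminus N(a,b)$. Represent $\{a,b,c,x,y\}$ by a polytree. The tops $t(a,b)$ and $t(a,c)$ lie on the path to $a$ from a common ancestor of $a,b,c$. By symmetry, assume that $t(a,b)$ is an ancestor of $t(a,c)$. A common ancestor of $a,b,x$ is then an ancestor of $c$. So $d(c,x)<\infty$, a contradiction.

**(C)** Let $a,b,x,x'$ be pairwise at finite distance, allowing $a=b$ and $x=x'$. Let $y$ be at finite distance from $a,b$ and at infinite distance from $x,x'$. Then
$$d(x,a)-d(x,b)=d(y,a)-d(y,b),\tag{4}$$
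$$d(x,x')+d(a,b)<d(x,a)+d(x',b).\tag{5}$$

To see this, represent these nodes by a polytree. Take a root $r$ above $a,b,x,x'$ and a root $s$ above $a,b,y$. Then $T_r\cap T_s=T_v$ contains $a,b$ and none of $x,x',y$. The treks from $x,x',y$ to $a,b$ pass through $v$, which gives (4). The treks from $x$ and $x'$ enter $v$ by the same edge of $T_r$, which gives (5).

*Maximal cliques.* Let $K,L,M$ denote maximal cliques of $\Gamma_d$. We claim that
$$K\cap L\ne\emptyset,\quad x\in K\setminus L,\quad y\in L\setminus K\quad\Longrightarrow\quad d(x,y)=\infty.\tag{6}$$
If not, take $a\in K\cap L$. By (B) and symmetry, we may assume $K\subseteq N(a,x)\subseteq N(a,y)$. Then $K\cup\{y\}$ is a clique, contradicting maximality.

Two facts follow from (6).

- For fixed $K$, any two sets $K\cap L$ and $K\cap M$ are nested or disjoint. Otherwise $L$ meets $M$, and $K$ contains a node of $L\setminus M$ and a node of $M\setminus L$.
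- Three pairwise intersecting maximal cliques have a common element. Otherwise $M$ contains a node of $K\setminus L$ and a node of $L\setminus K$.

*Overlaps of the trees.* By (A), each $K$ has a tree $\tau_K$. Regard its edges as real segments. Let $S=K\cap L\neq\emptyset$ with $K\ne L$. Identify the spans of $S$ in $\tau_K$ and $\tau_L$, and call the common span $\sigma_S$.

The sets $K\setminus S$ and $L\setminus S$ are nonempty. For $x\in K\setminus S$ and $y\in L\setminus S$, let $\pi(x)$ and $\pi(y)$ be the nearest points of $\sigma_S$ in the respective trees. By (4) and (6), the difference $d(\pi(x),a)-d(\pi(y),a)$ is constant for $a\in S$. If the two points were distinct, extending the segment between them to leaves of $\sigma_S$ would give values of both signs. Hence all these nearest points equal a single point $v$.

Choose $a,b\in S$ with $v$ on the segment between them. Then (5) reads
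$$d(x,x')<d(x,v)+d(x',v)\qquad\text{for all }x,x'\in K\setminus S .$$
So the segments from $v$ to the elements of $K\setminus S$ are nontrivial and all leave $v$ in the same direction. Consequently $\tau_K\setminus\sigma_S$ is connected, contains $K\setminus S$, and is attached to $\sigma_S$ at $v$. The same holds in $\tau_L$, with the same point $v$.

*Orientation.* Fix $K$. If two sets $K\cap L$ and $K\cap M$ are disjoint, the second lies in the connected set $\tau_K\setminus\sigma_{K\cap L}$, and so does its span. The spans $\sigma_{K\cap L}$ with $L\ne K$ are therefore nested or disjoint, according as the sets are.

The maximal spans are finitely many disjoint closed proper subsets of the connected space $\tau_K$, so they do not cover it. Choose a point $r_K$ outside them, and direct $\tau_K$ away from $r_K$. In both $\tau_K$ and $\tau_L$, the span $\sigma_{K\cap L}$ is then directed away from its attachment point and is closed under descendants.

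*Gluing.* Glue all the trees along their common spans. These identifications are transitive. Indeed, if a point of $\tau_K$ lies in both $\sigma_{K\cap L}$ and $\sigma_{K\cap M}$, we may assume $K\cap L\subseteq K\cap M$. Then $K\cap L\subseteq L\cap M$, and all three identifications restrict to the unique isometry of spans fixing $K\cap L$.

Thus each $\tau_K$ embeds in the glued space, and $\tau_K\cap\tau_L=\sigma_{K\cap L}$. An element of $O$ lies in $\tau_K$ exactly when it belongs to $K$. Take as nodes the elements of $O$, the points $r_K$, and the branch points of all the trees. This gives a finite weighted directed graph $G$.

Each $\tau_K$ is closed under descendants in $G$, because each overlap is closed under descendants in the other tree. So $G$ has no directed cycle, and every trek lies in some $\tau_K$. If two treks with the same ends lie in $\tau_K$ and $\tau_L$, both equal the path between those ends in $\sigma_{K\cap L}$. Hence $\gamma\ge3$. Every path in $\tau_K$ is a trek, so $G$ represents $d$.

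Suppose that a cycle has exactly three colliders. Its three arcs are treks, lying in some $\tau_K,\tau_L,\tau_M$. These cliques meet pairwise, so they have a common element. We may therefore assume $K\cap L\subseteq K\cap M$. The collider in $\tau_K\cap\tau_L$ then lies in $\tau_M$, as do the other two. By uniqueness of treks, the whole cycle lies in the tree $\tau_M$, which is impossible. Hence $\gamma\ge4$. ■
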